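# Every Absolutely Continuous Prior on a Finite Simplex Is the Law of a Conditioned Normalized Random Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask which priors arise by normalizing a random measure with independent increments and reweighting the law of its total mass, when the intensity may have atoms. On each finite sample space we construct a single random measure from which every absolutely continuous prior is obtained exactly. If the Lévy measures are required to be infinite and absolutely continuous, only lower semicontinuous densities occur. A small perturbation of the gamma random measure then yields every such density that is bounded below by a positive multiple of the Dirichlet density, on any finite partition whose cells contain atoms. Hence the known form of the predictive distributions does not extend to nonhomogeneous intensities. Finally, for the stable model with a parameter measure that is not finitely supported, a sharp lower bound in total variation shows that this universality breaks down.

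*AMS (2000) subject classification.* Primary 62F15; secondary 60G57, 60E07.

*Keywords and phrases.* Distributions on the simplex, normalized random measure with independent increments, predictive distribution, universality.

## 1 Introduction

In this paper, we study the size of the class of *conditioned normalized random measures with independent increments*. A member of this class is built by dividing a random measure with independent increments by its total mass $T$, and multiplying the underlying probability by a function $h(T)$.

The construction goes back to Kingman (1975), and is developed in James (2002), Pitman (2003) and Lau (2013). The case $h=1$ is treated in Regazzini, Lijoi and Prünster (2003), and the corresponding laws on a finite simplex in Favaro, Hadjicharalambous and Prünster (2011). Sangalli (2006) lets the intensity of a conditioned model have atoms. She obtains the law of the observations for general intensities. For homogeneous ones, she shows that the predictive distributions are convex combinations of the parameter measure and of point masses at the observed values. For later work on parameter measures with atoms, see Canale, Lijoi, Nipoti and Prünster (2017) and Bassetti and Ladelli (2019).

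It is natural to look for a predictive structure shared by the whole class, since on $d$ points a member is specified by only $d+1$ objects of one variable. We show that this count is misleading. For one fixed random measure, the choice of $h$ alone produces *every* absolutely continuous prior on the simplex. Much of this persists for random measures that have Lévy densities and are arbitrarily close to the gamma random measure. We also prove that, for the stable model, the phenomenon is confined exactly to finitely supported parameter measures.

The closest earlier results known to us concern approximation of priors by mixtures of conjugate priors (Dalal and Hall, 1983; Diaconis and Ylvisaker, 1985). Here the representation is exact, and the only mixing variable is the sum of the independent masses themselves. The proofs borrow some classical ideas. A sum can encode its summands, as in the superposition theorem of Kolmogorov (1957), and we follow Kahane (1975) in obtaining such a code by a category argument. Projection can erase fine structure, as in Marstrand (1954). One Lévy measure can store many laws at separated scales, as in Doeblin (1940).

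Section 2 fixes the notation. Section 3 deals with finite sample spaces, and Section 4 with Lévy densities and prediction from grouped data. Section 5 gives the lower bound for the stable model. All proofs are collected in the Appendix.

## 2 Preliminaries

A random measure $\mu$ on $\mathbb R$ with independent increments (RMI) and intensity $\nu$ has independent values on disjoint sets, and

$$
E\big[e^{-u\mu(A)}\big]=\exp\Big\{-\int_{A\times\mathbb R^+}(1-e^{-us})\,\nu(dz\,ds)\Big\}\qquad(u\ge0).\tag{2.1}
$$

We assume that $\nu$ is infinite and $\int(1\wedge s)\,\nu(dz\,ds)<\infty$, so that $T:=\mu(\mathbb R)$ is positive and finite. The normalized RMI (NRMI) is $\varphi:=\mu/T$. For a measurable $h\ge0$ with $E[h(T)]=1$, the *conditioned NRMI* $\tau$ has law

$$
P\{\tau\in\cdot\}=E\big[h(T)\,1(\varphi\in\cdot)\big].\tag{2.2}
$$

Disintegration gives $\nu(dz\,ds)=\eta(dz,s)\rho(ds)$ with $\eta$ a probability kernel, so this is the setting of Sangalli (2006). The observations $X_1,X_2,\dots$ are i.i.d. with law $\tau$, given $\tau$.

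The intensity is *homogeneous* if $\nu(dz\,ds)=\alpha(dz)\rho(ds)$ with $\alpha$ finite. In that case, Corollary 4.1 of Sangalli (2006) states that, after a sample with distinct values $z_1,\dots,z_q$, the next observation has law

$$
\sum_{j=1}^q p_j\,\delta_{z_j}+p_{q+1}\,\frac{\alpha}{\alpha(\mathbb R)}\tag{2.3}
$$

for suitable weights depending on the sample. In particular, the odds between two unobserved atoms never change.

Write $|y|:=\sum_i|y_i|$ and $\Delta_d:=\{x\in(0,\infty)^d:|x|=1\}$. Densities on $\Delta_d$ refer to $dx_1\cdots dx_{d-1}$. If a vector $Y$ in $(0,\infty)^d$ has density $f$, then $(Y/|Y|,|Y|)$ has density $t^{d-1}f(tx)$. We call this the *polar formula*. If $A_1,\dots,A_d$ is a measurable partition of $\mathbb R$ and each $\mu(A_i)$ has a density $f_i$, it shows that $(\tau(A_1),\dots,\tau(A_d))$ has density

$$
g_h(x)=\int_0^\infty h(t)\,t^{d-1}\prod_{i=1}^d f_i(tx_i)\,dt.\tag{2.4}
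$$

The density $f_i$ exists whenever the Lévy measure $\nu(A_i\times ds)$ is infinite and absolutely continuous (Sato, 1999, Theorem 27.7). Finally, $\|\Pi-\Pi'\|:=\sup_B|\Pi(B)-\Pi'(B)|$ denotes total variation distance.

## 3 Finite Sample Spaces

Let $\alpha$ be a finite measure whose support consists of $d\ge2$ points $z_1,\dots,z_d$. We identify a measure on these points with the vector of its masses. For the gamma RMI, with intensity $\alpha(dz)s^{-1}e^{-s}ds$, the total mass is independent of $\varphi$, so every $h$ gives the same Dirichlet law. The following result reaches the opposite extreme with almost the same law for $\varphi$.

PROPOSITION 3.1. *For every $\varepsilon>0$ there is an RMI $\mu$ on $\{z_1,\dots,z_d\}$ such that*

(i) *$\mu$ is almost surely equal to a measurable function of $T$;*

(ii) *the law of $\varphi$ is equivalent to Lebesgue measure on $\Delta_d$, and lies within total variation distance $\varepsilon$ of the Dirichlet law with parameter $\alpha$.*

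*As $h$ varies, the laws of the conditioned NRMI's obtained from $\mu$ are exactly the absolutely continuous probability measures on $\Delta_d$.*

The idea is to place the jumps so that, for a large number $M$, the fractional part of $Ms$ records the location and approximate size of a jump $s$. The fractional part of $MT$ then records all the jumps. Normalization averages over a common scale factor, which makes the code nearly invisible in the law of $\varphi$.

Thus logistic normal laws, mixtures of Dirichlet laws and Dirichlet laws under order restrictions all come from the same $\mu$. As an example, take $d=3$ and the equal mixture of the Dirichlet laws with parameters $(K,K,1)$ and $(1,1,K)$. As $K\to\infty$, the initial odds of $z_2$ against $z_3$ tend to $1/2$. After one observation equal to $z_1$, they become

$$
\frac{\dfrac{K^2}{(2K+1)(2K+2)}+\dfrac1{(K+2)(K+3)}}{\dfrac{K}{(2K+1)(2K+2)}+\dfrac K{(K+2)(K+3)}}\sim\frac K5 .
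$$

So the constancy of odds implied by (2.3) can fail by an arbitrarily large factor.

Absolute continuity cannot be dropped, even if the RMI is allowed to depend on the prior.

PROPOSITION 3.2. *Let $d\ge4$, and let $\Pi$ be a prior on $\Delta_d$ under which $U:=x_1/(x_1+x_2)$ and $V:=x_3/(x_3+x_4)$ have densities, while the law of $(U,V)$ is singular with respect to planar Lebesgue measure. Then $\Pi$ is at total variation distance $1$ from the law of every conditioned NRMI.*

For instance, one may take $U$ uniform and $V=U+Z$ modulo $1$, where $Z$ is independent of $U$ and has any singular law.

## 4 Lévy Densities and Predictive Distributions

The RMI's used in applications have Lévy densities. This imposes a mild regularity on the prior.

LEMMA 4.1. *If $\mu(A_1),\dots,\mu(A_d)$ have densities, then the function $g_h:\Delta_d\to[0,\infty]$ in (2.4) is lower semicontinuous.*

The uniform law on a compact nowhere dense set of positive measure has no lower semicontinuous density. Hence the Lévy measures in Proposition 3.1 cannot all be absolutely continuous.

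For densities with a Dirichlet lower bound, Lemma 4.1 is the only obstruction. In the next result $\alpha$ may have infinitely many atoms and a diffuse part, and one RMI serves all partitions.

PROPOSITION 4.1. *Let $\alpha$ be a finite measure on $\mathbb R$ with at least two atoms, and let $\varepsilon>0$. There is an RMI with intensity*

$$
\nu(dz\,ds)=\big\{s^{-1}e^{-s}+r(z,s)\big\}\,\alpha(dz)\,ds,\qquad r\ge0,\quad\iint r\,d\alpha\,ds=\varepsilon,
$$

*which has the following property. Let $A_1,\dots,A_d$, $d\ge2$, be any measurable partition of $\mathbb R$ in which each cell contains an atom of $\alpha$. Let $g$ be any lower semicontinuous probability density on $\Delta_d$ such that*

$$
\inf_{x\in\Delta_d}\frac{g(x)}{w(x)}>0,\qquad w(x):=\prod_{i=1}^d x_i^{\alpha(A_i)-1}.\tag{4.1}
$$

*Then, for some $h$, the vector $(\tau(A_1),\dots,\tau(A_d))$ has density $g$.*

This RMI coincides with a gamma RMI with probability $e^{-\varepsilon}$. We have not determined how far (4.1) can be weakened by other choices of Lévy densities.

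Lemma 4.1 and Proposition 4.1 give a characterization on finite sample spaces. A density bounded below by a positive multiple of some Dirichlet density arises from infinite, absolutely continuous Lévy measures if and only if it has a lower semicontinuous version.

For samples of bounded size, no density is needed.

COROLLARY 4.1. *Take the RMI and a partition as in Proposition 4.1, and fix $n\ge1$. Let $Y_1,Y_2,\dots$ be any exchangeable sequence in $\{1,\dots,d\}$ whose de Finetti measure is not carried by the zero set of a nonzero polynomial in $x_1,\dots,x_{d-1}$ of degree at most $n$. Then, for some $h$,*

$$
P\{X_1\in A_{i_1},\dots,X_n\in A_{i_n}\}=P\{Y_1=i_1,\dots,Y_n=i_n\}
$$

*for all $i_1,\dots,i_n$.*

Sangalli (2006) notes that predictive distributions for grouped data can also be computed for general intensities. Corollary 4.1 shows what such formulas must cover: over any finite horizon, they include every nondegenerate exchangeable prediction rule.

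## 5 The Stable Model

We turn to the running example of Sangalli (2006). Let $\Pi_0$ be the law of a conditioned NRMI with

$$
\nu(dz\,ds)=\alpha(dz)\,s^{-1-\gamma}ds,\qquad 0<\gamma<1,
$$

and any $h$. The choice $h(t)\propto t^{-\beta}$ gives her Poisson-Dirichlet model with three parameters. Denote by $\mathcal C$ the set of laws of all conditioned NRMI's on $\mathbb R$, with arbitrary $\nu$ and $h$.

PROPOSITION 5.1. (i) *If $\alpha$ is finitely supported, every prior that is absolutely continuous with respect to $\Pi_0$ belongs to $\mathcal C$.*

(ii) *If $\alpha$ is not finitely supported, then for every $p\in(0,1)$ there are events $E_M$ such that, as $M\to\infty$,*

$$
\Pi_0(E_M)\to p\qquad\text{and}\qquad\inf_{\Pi'\in\mathcal C}\big\|\Pi_0(\cdot\mid E_M)-\Pi'\big\|\to1-p .
$$

The limit in (ii) is the largest possible, because $\Pi_0\in\mathcal C$ and $\|\Pi_0(\cdot\mid E)-\Pi_0\|=1-\Pi_0(E)$. With finite support, then, the class absorbs every restriction of $\Pi_0$ exactly. With infinite support, there are restrictions for which the whole class does asymptotically no better than ignoring them.

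The proof uses the familiar fact that the small masses of a normalized stable measure reveal $T$ (see Pitman, 2003). It does not cover the Ferguson-Dirichlet model with infinite support.

## Appendix

We first prepare the proof of Proposition 3.1. For a law $Q$ on $[0,\infty)^d$, let $N(Q)$ be its image under $y\mapsto y/|y|$, with $0$ mapped to $0$. Let $D(Q,Q')$ be the sum of $\|N(Q)-N(Q')\|$ and the Prokhorov distance between $Q$ and $Q'$. Then $D(Q,Q')\le2\|Q-Q'\|$.

Call $Q$ *regular* if it is the law of an RMI on $\{z_1,\dots,z_d\}$ whose Lévy measures $\rho_i:=\nu(\{z_i\}\times\cdot)$ are all infinite and equivalent to Lebesgue measure. Each mass then has a density which is positive almost everywhere. Indeed, with positive probability it has exactly one jump above a given level $b>0$. This jump has a positive density on $(b,\infty)$, and the independent sum of the smaller jumps tends to zero as $b\to0$. By the polar formula, $N(Q)$ is equivalent to Lebesgue measure.

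Continuity of translations in $L^1$ gives the following fact. If the law of $Y$ is absolutely continuous apart from an atom at $0$, and $R_n\to0$ in probability with $R_n$ independent of $Y$, then

$$
\limsup_n\|\mathcal L(Y+R_n)-\mathcal L(Y)\|\le P\{Y=0\}.\tag{A.1}
$$

LEMMA A.1. *For every regular $Q$ and $\kappa>0$, there are a regular $Q'$ and a continuous $\psi:[0,\infty)\to\mathbb R^d$ such that $D(Q,Q')\le5\kappa$ and*

$$
\int 1\wedge\big|y-\psi(|y|)\big|\;Q'(dy)\le3\kappa.\tag{A.2}
$$

PROOF. *Step 1: truncation.* For $b>1$, let $Q_b$ be the compound Poisson law obtained by restricting each $\rho_i$ to $[1/b,b)$. For fixed $b_0$, apply (A.1) with $Y$ the sum of the jumps in $[1/b_0,b_0)$ and $R$ the sum of those outside $[1/b,b)$. Since convolution does not increase total variation distance,

$$
\limsup_{b\to\infty}\|Q_b-Q\|\le\sum_i e^{-\rho_i[1/b_0,\,b_0)}.
$$

The right side tends to zero as $b_0\to\infty$. Fix $b$ so that $\|Q_b-Q\|<\kappa$ and $\sum_iQ_b\{y_i=0\}<\kappa$.

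*Step 2: the code.* Put $\Lambda:=\sum_i\rho_i[1/b,b)$. Choose an integer $K\ge2$ such that a Poisson variable with mean $\Lambda+1$ is at least $K$ with probability less than $\kappa$. Partition $\{1,\dots,d\}\times[1/b,b)$ into cells $\{i_r\}\times I_r$, $r=1,\dots,L$, where each $I_r$ is an interval of length at most $\kappa/K$. Pick $\sigma_r\in I_r$, and let $q_r$ be the density of $\rho_{i_r}$ restricted to $I_r$.

Let $\Psi_r\ge0$ be a smooth function with period $1$ and mean $1$, vanishing outside

$$
K^{-r}+\big[0,\tfrac12K^{-L-1}\big]+\mathbb Z .
$$

For $M>0$, let $Q^M$ be the compound Poisson law whose jumps in the $r$-th cell have intensity $q_r(s)\Psi_r(Ms)\,ds$. Let $\Lambda_M$ be its total intensity. By Fourier expansion and the Riemann-Lebesgue lemma,

$$
\int u(s)q_r(s)\Psi_r(Ms)\,ds\to\int u(s)q_r(s)\,ds\qquad(M\to\infty)
$$

for every bounded measurable $u$. Hence $\Lambda_M\to\Lambda$, $Q^M\to Q_b$ weakly, and $Q^M\{y_i=0\}\to Q_b\{y_i=0\}$.

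Suppose that, under $Q^M$, there are $n_r$ jumps in the $r$-th cell and $\sum_rn_r<K$. Then, modulo $1$,

$$
M|y|\in\sum_rn_rK^{-r}+\big[0,\tfrac12K^{-L}\big].
$$

By uniqueness of finite expansions in base $K$, these closed arcs are disjoint for distinct $(n_r)$. Choose a continuous function $\chi$ with period $1$ that equals $\sum_rn_r\sigma_re_{i_r}$ on the arc of $(n_r)$, where $e_1,\dots,e_d$ are the coordinate vectors. Set $\psi(t):=\chi(Mt)$.

If there are fewer than $K$ jumps, then $|y-\psi(|y|)|\le\kappa$. So the integral in (A.2), taken under $Q^M$, is at most $2\kappa$ as soon as $\Lambda_M\le\Lambda+1$.

*Step 3: normalization erases the code.* We claim that $\|N(Q^M)-N(Q_b)\|\to0$. The law $Q^M$ is the sum, over $n\ge0$ and $(r_1,\dots,r_n)\in\{1,\dots,L\}^n$, of the images of

$$
\frac{e^{-\Lambda_M}}{n!}\,F(s)\prod_{j=1}^n\Psi_{r_j}(Ms_j)\,ds,\qquad F(s):=\prod_{j=1}^nq_{r_j}(s_j),
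$$

under $s\mapsto y=\sum_js_je_{i_{r_j}}$. The same holds for $Q_b$, with $\Lambda$ in place of $\Lambda_M$ and every $\Psi_r$ replaced by $1$. The terms with $n=0$ converge.

For $n\ge1$, the vector $y/|y|$ is a function of $x=s/|s|\in\Delta_n$, where $\Delta_1$ is a point of mass one. Apart from the factor $e^{-\Lambda_M}/n!$, the image measure on $\Delta_n$ has density

$$
\int_0^\infty t^{n-1}F(tx)\prod_{j=1}^n\Psi_{r_j}(Mtx_j)\,dt.\tag{A.3}
$$

The product has an absolutely convergent expansion $\sum_{k\in\mathbb Z^n}c_ke^{2\pi iMt\,k\cdot x}$ with $c_0=1$. For almost every $x$, the function $t^{n-1}F(tx)$ is integrable and $k\cdot x\ne0$ for all $k\neq0$. By the Riemann-Lebesgue lemma, (A.3) therefore tends to $\int t^{n-1}F(tx)\,dt$.

Moreover, (A.3) is at most $C^n$ times this limit, where $C:=\max_r\sup\Psi_r$. After integration in $x$, division by $n!$ and summation over all indices, these bounds total at most $e^{C\Lambda}$. Dominated convergence proves the claim.

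*Step 4: restoring regularity.* Fix $M$ so large that $\Lambda_M\le\Lambda+1$, $D(Q^M,Q_b)<\kappa$ and $\sum_iQ^M\{y_i=0\}<\kappa$. Add $\theta\rho_i$, with $\theta>0$, to the $i$-th Lévy measure of $Q^M$. The resulting law $Q'$ is regular. This operation adds independent variables that tend to zero in probability as $\theta\to0$. By (A.1), $\|Q'-Q^M\|<\kappa$ for small $\theta$. Both assertions follow. □

PROOF OF PROPOSITION 3.1. Under $D$, the laws carried by $(0,\infty)^d$ form a completely metrizable space. To see this, compute the Prokhorov distance after taking logarithms of the coordinates, which leaves the topology unchanged. A Cauchy sequence $(Q_n)$ then converges weakly to a law $Q$ on $(0,\infty)^d$. The sequence $N(Q_n)$ converges in total variation, and its limit is $N(Q)$ because normalization is continuous.

Let $\mathcal X$ be the closure of the regular laws in this space. Every $Q\in\mathcal X$ is a product of infinitely divisible laws, and $N(Q)$ has a density $g_Q$. For $m\ge1$, let $\mathcal U_m$ consist of those $Q\in\mathcal X$ for which

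(a) $Q\{y_i<1/m\}>0$ for all $i$;

(b) $\int_{\Delta_d}(1-c\,g_Q)_+\,dx<1/m$ for some $c>0$;

(c) $\int1\wedge|y-\psi(|y|)|\,Q(dy)<1/m$ for some continuous $\psi$.

Each condition is open. All regular laws satisfy (a) and (b), so $\mathcal U_m$ is dense by Lemma A.1. By Baire's theorem, there is $Q\in\bigcap_m\mathcal U_m$ within $D$-distance $\varepsilon$ of the law of the gamma RMI. Let $\mu$ have law $Q$.

A nonnegative infinitely divisible variable is at least its drift, so (a) shows that the drifts vanish. Thus $\mu$ has the form (2.1), and its Lévy measures are infinite because its masses are positive. By (b), $g_Q>0$ almost everywhere, which gives (ii). By (c), $\mu$ is a limit in probability of functions of $T$. Hence $\mu=\psi(T)$ almost surely for a measurable $\psi$, which gives (i).

Given a probability density $g$ on $\Delta_d$, put $h(t):=(g/g_Q)(\psi(t)/t)$ where this is defined and finite, and $h(t):=0$ elsewhere. Then $h(T)=g(\varphi)/g_Q(\varphi)$ almost surely, so $\tau$ has density $g$. Conversely, by (2.2), every conditioned law is absolutely continuous with respect to $N(Q)$. □

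PROOF OF PROPOSITION 3.2. Consider any RMI, and set $0/0:=0$. Evaluated at $\varphi$, the variables $U$ and $V$ are independent, because they are functions of disjoint sets of masses of $\mu$. Let $S_0\subset[0,1]$ be a Lebesgue null set carrying the singular parts of both their laws. Let $S$ be a planar null set carrying the law of $(U,V)$ under $\Pi$. The event

$$
\{(U,V)\in S,\ U\notin S_0,\ V\notin S_0\}
$$

has probability one under $\Pi$. It has probability zero for $\varphi$, and hence for $\tau$. □

PROOF OF LEMMA 4.1. In (2.4), replace $h$ and each $f_i$ by their minimum with $n$, and integrate over $[1/n,n]$. The resulting function of $x$ is continuous, by continuity of dilations in $L^1$. These functions increase to $g_h$. □

PROOF OF PROPOSITION 4.1. *Step 1: admissible cubes.* Let $c\in\Delta_d$ have rational coordinates and let $\ell>0$ be rational. Call $(c,\ell)$ *admissible* if

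$$
|n\cdot c-1|>(|n|+d+1)\,\ell\tag{A.4}
$$

for all vectors $n\ne(1,\dots,1)$ of nonnegative integers. Taking $n=0$ gives $(d+1)\ell<1$. In the coordinates $x_1,\dots,x_{d-1}$, associate with $(c,\ell)$ the cube

$$
B(c,\ell):=\Big\{x:\max_{i<d}|x_i-c_i|\le(d+1)\ell\Big\}.
$$

Suppose that $x\in\Delta_d$ has rationally independent coordinates. Then $n\cdot x\neq1$ for $n\ne(1,\dots,1)$. Since also $n\cdot x\ge|n|\min_ix_i$, the ratios $|n\cdot x-1|/(|n|+d+1)$ have a positive infimum $\kappa(x)$. Every rational pair with $\max_i|c_i-x_i|\le\ell<\kappa(x)/2$ is admissible. Hence almost every point of $\Delta_d$ lies in arbitrarily small admissible cubes.

*Step 2: the RMI.* Consider all triples consisting of an ordered tuple $(z_1,\dots,z_d)$ of distinct atoms of $\alpha$, with any $d\ge2$, and an admissible $c$ and $\ell$. List them in a sequence in which each occurs infinitely often.

Start from the gamma RMI and add independent stages $m=1,2,\dots$. If the $m$-th triple is $((z_i),c,\ell)$, stage $m$ places at each $z_i$ a Poisson number of jumps, with mean $\varepsilon2^{-m}/d$. Their sizes are independent and uniform on $[t_mc_i,\,t_m(c_i+\ell)]$, for a scale $t_m$ to be chosen. The sum $\mu$ has an intensity of the stated form.

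Let $R_m$ be the sum of the gamma RMI and the stages before $m$, and put

$$
H_m:=E\big[e^{R_m(\mathbb R)/2}\big]<\infty .
$$

Let $G_m$ be the event that stage $m$ has exactly one jump at each $z_i$ and that later stages have none. Its probability $p_m>0$ does not depend on the scales, and $H_m$ depends only on the earlier ones. Starting from $t_0=1$, we can therefore choose $t_m$ so large that

$$
t_m\min(\ell,c_1,\dots,c_d)\ge2t_{m-1},\qquad H_m\,(2t_m)^{d+\alpha(\mathbb R)}e^{-\ell t_m/2}\le\frac{p_m}{2m}.\tag{A.5}
$$

Set $W_m:=[t_m,\,t_m(1+(d+1)\ell)]\subset[t_m,2t_m)$.

*Step 3: conditioning on $W_m$.* Fix the partition, put $a_i:=\alpha(A_i)$, and choose atoms $z_i\in A_i$. Consider a stage $m$ that uses this tuple, with cube $B=B(c,\ell)$. Let $k_m$ be the density of $(\varphi(A_1),\dots,\varphi(A_d))$ given $T\in W_m$, as defined by (2.4). We claim that $k_m$ is continuous and

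$$
k_m\le C_d\,\frac{1_B}{\operatorname{vol}B}+\frac{C'}m\,w,\tag{A.6}
$$

where $C_d$ depends only on $d$, and $C'$ only on the partition.

Let $F_m:=\{R_m(\mathbb R)\le\ell t_m\}$. By Markov's inequality and (A.5), $P(F_m)\ge1/2$. If $T\in W_m$, later stages have no jumps, since each such jump is at least $2t_m$. If $F_m$ also occurs and stage $m$ has $n_i$ jumps at $z_i$, then

$$
n\cdot c\le T/t_m\le n\cdot c+(|n|+1)\ell,
$$

and (A.4) forces $n=(1,\dots,1)$. Conversely, $G_m\cap F_m$ implies $T\in W_m$. Since $G_m$ and $F_m$ are independent,

$$
\{T\in W_m\}\cap F_m=G_m\cap F_m,\qquad P\{T\in W_m\}\ge p_m/2.\tag{A.7}
$$

On $G_m\cap F_m$ we have $c_i\le\mu(A_i)/t_m\le c_i+2\ell$, so the normalized vector lies in $B$. Given $G_m$ and $R_m$, the vector $(\mu(A_i)/t_m)_i$ has density at most $\ell^{-d}$. By the polar formula and (A.7), the contribution of $F_m$ to $k_m$ is at most $2^d(d+1)\ell^{1-d}1_B$. This gives the first term of (A.6).

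On the complement of $F_m$, use

$$
1\le e^{-\ell t_m/2}\prod_ie^{R_m(A_i)/2}.
$$

Under the probability with density $e^{R_m(\mathbb R)/2}/H_m$, the $\mu(A_i)$ remain independent. Each is a gamma variable with shape $a_i$ and rate $1/2$, plus an independent compound Poisson variable. Every jump of the latter is at least $2$. Given its stage and location, a jump has a density that is constant, or proportional to $e^{s/2}$, on an interval of length at least $2$. This density is therefore at most $1$.

Consequently, the tilted density of $\mu(A_i)$ is at most the gamma density plus $1(s\ge2)$, and hence at most $C(a_i)(s\wedge1)^{a_i-1}$. For $t\ge1$ and $x_i\le1$ we have $(tx_i\wedge1)^{a_i-1}\le t^{a_i}x_i^{a_i-1}$. By the polar formula and (A.7), the contribution of $F_m^c$ to $k_m$ is at most

$$
\frac2{p_m}\,H_m\,e^{-\ell t_m/2}(2t_m)^{d+\alpha(\mathbb R)}\,w(x)\prod_iC(a_i).
$$

By (A.5), this gives the second term of (A.6).

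The same density bound shows that the untilted densities $f_i$ are locally bounded on $(0,\infty)$. So $k_m$ is continuous, as in the proof of Lemma 4.1. The right side of (A.6) is upper semicontinuous, so the inequality, obtained almost everywhere, holds everywhere.

*Step 4: exhaustion.* Let $\mathcal G$ be the set of integrable lower semicontinuous functions satisfying (4.1), and take $g\in\mathcal G$. There is a continuous, compactly supported $u$ with $0\le u\le g$ and $\int u>\frac34\int g$. By Step 1, Vitali's covering theorem and uniform continuity of $u$, there are finitely many disjoint admissible cubes $B_j\subset\Delta_d$ with

$$
\sum_ju_j\operatorname{vol}B_j\ge\tfrac12\int g,\qquad u_j:=\min_{B_j}u.
$$

For each $j$, choose a stage $m_j$ that uses the tuple $(z_i)$ and the cube $B_j$. Put

$$
k:=\frac1{4C_d}\sum_ju_j\operatorname{vol}(B_j)\,k_{m_j}.
$$

The first terms of (A.6) contribute at most $g/4$ to $k$. Each triple occurs infinitely often, so by (4.1) the $m_j$ can be taken so large that the second terms also contribute at most $g/4$. Then

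$$
k\le g/2,\qquad\int k\ge\frac1{8C_d}\int g,\qquad g-k\in\mathcal G,
$$

where the last assertion uses continuity of $k$.

Repeat the argument with $g-k$, and continue. The integrals of the remainders decrease geometrically. For a probability density $g$ we obtain $g=\sum_m\lambda_mk_m$ almost everywhere, with $\lambda_m\ge0$ and $\sum_m\lambda_m=1$. The function

$$
h:=\sum_m\frac{\lambda_m}{P\{T\in W_m\}}\,1_{W_m}
$$

has the required property. □

PROOF OF COROLLARY 4.1. The law of the first $n$ grouped observations is determined by the moments of orders $1,\dots,n$ of $(x_1,\dots,x_{d-1})$. Let $\mathcal M$ be the compact convex set of these moment vectors, as the prior ranges over all laws on the closed simplex.

The vector of $(Y_j)$ is interior to $\mathcal M$. Otherwise, a supporting hyperplane would give a nonzero polynomial of degree at most $n$, nonnegative on the simplex, with integral zero under the de Finetti measure. This is excluded by hypothesis.

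The densities allowed in Proposition 4.1 form a convex, weakly dense set of priors. Their moment vectors form a convex dense subset of $\mathcal M$, and such a subset contains the interior of $\mathcal M$. □

PROOF OF PROPOSITION 5.1. Part (i) is trivial if $\alpha$ has one atom. Otherwise $\Pi_0$ has a density by (2.4), and Proposition 3.1 applies.

For (ii), choose a measurable partition $A_1,A_2,\dots$ of $\mathbb R$ with all $a_k:=\alpha(A_k)>0$. For a finite measure $y$, write $y_k:=y(A_k)$ and

$$
\xi(y):=(y_1+y_2,\ y_3+y_4,\ y_5,\ y_6,\dots).
$$

Let $\mathcal D$ be the set of those $y$ for which only finitely many $y_k$ vanish and

$$
J(y):=\lim_{n\to\infty}\frac1n\sum_{5\le k\le n,\ y_k>0}\log\big(y_k/a_k^{1/\gamma}\big)
$$

exists and is finite. The set $\mathcal D$ is invariant under scaling, and $J(ty)=J(y)+\log t$. For the stable RMI, the variables $\mu(A_k)/a_k^{1/\gamma}$ are i.i.d. with integrable logarithm, so $\Pi_0(\mathcal D)=1$. Any $\Pi'\in\mathcal C$ with $\Pi'(\mathcal D)=0$ is thus at distance $1$ from every restriction of $\Pi_0$.

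Suppose that $\Pi'(\mathcal D)>0$, and let $\Pi'$ come from an RMI $\mu'$, with total mass $T'$ and normalization $\varphi'$. By Kolmogorov's zero-one law, $\mu'\in\mathcal D$ almost surely and $J(\mu')$ is almost surely constant. Hence

$$
\log T'=J(\mu')-J(\varphi')
$$

is a function of $\xi(\varphi')$. So $\xi(\varphi')$ and $\xi(\mu')$ generate the same $\sigma$-field, up to null sets. Given $\xi(\mu')$, the masses $\mu'(A_1)$ and $\mu'(A_3)$ are independent, and reweighting by a function of $T'$ leaves their conditional law unchanged. Therefore

$$
y_1\text{ and }y_3\text{ are conditionally independent given }\xi(y),\text{ under }\Pi'.\tag{A.8}
$$

This applies in particular to $\Pi_0$, for which both conditional laws are continuous. Fix Borel versions of the two conditional distribution functions under $\Pi_0$. Let $U$ and $V$ be their values at $y_1$ and $y_3$. Under $\Pi_0$, the pair $(U,V)$ is uniform on $[0,1]^2$ and independent of $\xi$. Let $\chi$ be the indicator of $[0,p)+\mathbb Z$, and set

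$$
E_M:=\{\chi(MUV)=1\}.
$$

We use a standard bilinear estimate. By Plancherel's theorem, for $k\neq0$ the kernel $e^{2\pi ikMuv}$ has operator norm at most $(|k|M)^{-1/2}$ on $L^2[0,1]$. The Fourier series of $\chi-p$ converges boundedly almost everywhere, and its coefficients have modulus at most $1/(\pi|k|)$. Since $\frac2\pi\sum_{k\ge1}k^{-3/2}<2$, we obtain

$$
\Big|\iint\{\chi(Muv)-p\}f(u)\tilde f(v)\,du\,dv\Big|\le2M^{-1/2}\|f\|_2\|\tilde f\|_2\tag{A.9}
$$

for all $f,\tilde f\in L^2[0,1]$. Taking $f=\tilde f=1$ gives $\Pi_0(E_M)\to p$.

Under $\Pi'$, the variables $U$ and $V$ are conditionally independent given $\xi$, by (A.8). Fix probability kernels for their conditional laws. Let $f_\xi$ and $\tilde f_\xi$ be the upper dyadic derivatives of these kernels with respect to Lebesgue measure. They are jointly measurable versions of the densities of the absolutely continuous parts, and the singular parts are carried by the sets where they are infinite. Put

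$$
G:=\{f_\xi(U)\le b,\ \tilde f_\xi(V)\le b\},\qquad b:=M^{1/4}.
$$

Markov's inequality gives $\Pi_0(G^c)\le2/b$. The functions $f_\xi1(f_\xi\le b)$ and $\tilde f_\xi1(\tilde f_\xi\le b)$ have integral at most $1$ and squared $L^2$ norm at most $b$. Applying (A.9) conditionally on $\xi$ gives

$$
\Pi'(E_M\cap G)\le p+2bM^{-1/2}.
$$

Comparing the two priors on $E_M\cap G$, we conclude that

$$
\big\|\Pi_0(\cdot\mid E_M)-\Pi'\big\|\ge1-p-2M^{-1/4}\Big(1+\frac1{\Pi_0(E_M)}\Big),
$$

uniformly in $\Pi'\in\mathcal C$. The choice $\Pi'=\Pi_0$ gives the matching upper bound. □
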